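# Spectral Angular Synchronization under Weak Inconsistency: a Sharp Ratio of 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaquard, Amblard, Barthelmé and Tremblay use random multi-type spanning forests to approximate the bottom eigenvector of the connection Laplacian, whose phases serve as a solution to angular synchronization. Their sampler is exact when every cycle has inconsistency at most $\pi/2$. We determine how good this eigenvector is. If every cycle has inconsistency at most $\alpha<2\pi/3$, then on every connected weighted graph its phases have least-squares cost at most $\pi^2/(\pi^2-\alpha^2)$ times the minimum. Unweighted planar graphs of maximum degree four show that this constant is optimal, so the worst-case ratio at $\alpha=\pi/2$ is exactly $4/3$. The same sharp ratio holds for the normalized Laplacian, and for a single smoothing anchored at one node. Three further examples have unbounded ratio: at $\alpha=2\pi/3$; for the connection adjacency matrix, with any $\alpha>0$; and for synchronization over $SO(3)$ on weighted graphs, with any $\alpha>0$.

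## Introduction

A solver for a relaxed problem makes two errors. One is numerical, and decreases with computational effort. The other belongs to the relaxation, and remains however well it is solved. The random-forest estimators of Jaquard, Amblard, Barthelmé and Tremblay [9] address the first error for the spectral relaxation of angular synchronization. We compute the second, in the worst case, in the regime where their sampler is exact.

**Angular synchronization.** Given offsets $\theta_{i,j}=-\theta_{j,i}$ on the edges of a weighted graph, one seeks angles $s_i$ minimizing the incoherence

$$\mathcal I(s)=\sum_{\{i,j\}\in\mathcal E}w_{i,j}\big(2-2\cos(s_j-s_i-\theta_{i,j})\big). \tag{1}$$

We write $\mathcal I_*$ for the minimum, which is NP-hard to compute in general [17]. The spectral method [13, 14] takes the phases $s=\arg f$ of an eigenvector. In [9], $f$ is the bottom eigenvector of the connection Laplacian $\mathsf L_\theta$. It is approximated by an inverse power iteration, each step of which averages propagations along random *multi-type spanning forests* (MTSFs).

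**Weak inconsistency.** For an oriented simple cycle $C$, let $\theta_C\in(-\pi,\pi]$ be the sum of its offsets modulo $2\pi$. We call

$$\alpha(\theta)=\max_C|\theta_C|$$

the *inconsistency* of the connection, with $\alpha(\theta)=0$ on a tree. The random-walk sampler for MTSFs is exact when $\alpha(\theta)\le\pi/2$. This condition is known as *weak inconsistency* [4, 9, 10], and it enters those works as a requirement for sampling. We show that it also controls the quality of the relaxation.

### Our contributions

Our main result is the following (see Theorems 2.1 and 2.3 for fuller statements).

**Theorem.** *Let $0<\alpha<2\pi/3$. Over all connected weighted graphs and all connections with $0<\alpha(\theta)\le\alpha$, the bottom eigenvector $f$ of $\mathsf L_\theta$ satisfies*

$$\sup\ \frac{\mathcal I(\arg f)}{\mathcal I_*}=\frac{\pi^2}{\pi^2-\alpha^2}.$$

Under weak inconsistency, the vector targeted in [9] is therefore a $4/3$-approximation on every connected graph, whatever its size, weights or spectral gap. Conversely, computing this vector more accurately cannot bring the guarantee below $4/3$.

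**One smoothing suffices.** The same sharp ratio holds for a single Tikhonov smoothing anchored at one node. In the worst case, the power iteration gains nothing over it.

**Limits of the guarantee.** The conclusion of [9] asks about going beyond weak inconsistency, and about rotations in higher dimension. We show that the guarantee has limits in both directions, however the eigenvectors are computed.

- It stays below $9/5$ for $\alpha<2\pi/3$, but at $\alpha=2\pi/3$ the ratio can be linear in the number of nodes.
- For $SO(3)$, the ratio is unbounded on weighted graphs with arbitrarily small inconsistency.

We also show that the ratio can be linear, at any small positive inconsistency, if $\mathsf L_\theta$ is replaced by the connection adjacency matrix.

All these results concern exact eigenvectors and exact smoothings. We make no finite-sample claim, and our lower bounds apply to these estimators rather than to all algorithms.

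### Related Work

The closest result we know is the Cheeger inequality of Bandeira, Singer and Spielman [1, Section 2.2]. For the normalized Laplacian it bounds the ratio by $44/\mu_2$, where $\mu_2$ is the normalized spectral gap of the underlying graph. It holds for every connection, but is of order $n^2$ on path-like graphs with $n$ nodes. Our hypothesis is restrictive, and in exchange it removes all dependence on the graph.

Later deterministic guarantees for the eigenvector method also involve a spectral gap; see [6], the overview in [11], and the extension to sheaf Laplacians in [7]. Sharp constants are known for the statistical error under Gaussian noise on Erdős–Rényi graphs [16]. For the semidefinite relaxation, exactness is proved in [3, 11] under conditions involving the spectral gap, and in [2, 3] on a single cycle. Constant-factor results for the maximization form of the problem [17] give no multiplicative guarantee for (1). The cost of sampling under weak inconsistency is analyzed in [5].

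Several of our tools are classical:

- the induction on theta-subgraphs used for biased graphs [15];
- shortest-path potentials and the decomposition of circulations into cycles [12];
- a discrete Wirtinger-type inequality (compare [8]), which we derive from the composition law for the action of a harmonic oscillator.

### Organisation of the Paper

Section 1 fixes notation and defines the estimators. Section 2 states the upper bound and the matching example. Section 3 gives the three examples with unbounded ratio, and Section 4 lists open questions. Complete proofs are in the Supplementary Material, after the references.

## 1. Background

### 1.1. Connection Laplacian

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected simple graph with $n\ge2$ nodes and weights $w_{i,j}>0$. We write $d_i=\sum_jw_{i,j}$ and $\mathsf D=\mathrm{diag}(d_i)$. The imaginary unit is $\iota$, and $\mathbf 1_o$ is the indicator vector of a node $o$.

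The connection adjacency matrix has entries $(\mathsf A_\theta)_{i,j}=w_{i,j}e^{-\iota\theta_{i,j}}$ on edges and $0$ elsewhere. The connection Laplacian is $\mathsf L_\theta=\mathsf D-\mathsf A_\theta$, so that

$$\langle f,\mathsf L_\theta f\rangle=\sum_{\{i,j\}\in\mathcal E}w_{i,j}\,|f(j)-e^{\iota\theta_{i,j}}f(i)|^2 .$$

For $f=e^{\iota s}$, this equals $\mathcal I(s)$.

### 1.2. Three Estimators

Let $\mathsf P$ be a real diagonal matrix with $\mathsf L_\theta-\mathsf P\succeq0$. A *ground state for $\mathsf P$* is a nonzero vector in the kernel of $\mathsf L_\theta-\mathsf P$. Testing this matrix on vectors $e^{\iota s}$ shows that $\mathrm{tr}\,\mathsf P\le\mathcal I_*$.

Each of the following is a ground state for some $\mathsf P$ with $\mathrm{tr}\,\mathsf P\ge0$.

**(E1) The bottom eigenvector of $\mathsf L_\theta$.** Take $\mathsf P=\lambda_1\mathsf I$, where $\lambda_1$ is the smallest eigenvalue.

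**(E2) Its normalized version.** Let $(\tilde\lambda_1,u)$ be the bottom eigenpair of $\mathsf D^{-1/2}\mathsf L_\theta\mathsf D^{-1/2}$. Take $\mathsf P=\tilde\lambda_1\mathsf D$ and $f=\mathsf D^{-1/2}u$, which has the same phases as $u$.

**(E3) The smoothing anchored at a node $o$.** For $q>0$, set

$$f=(\mathsf L_\theta+\mathsf Q)^{-1}\mathsf Q\,\mathbf 1_o,\qquad \mathsf Q=q\,\mathbf 1_o\mathbf 1_o^* .$$

The matrix $\mathsf H=\mathsf L_\theta+\mathsf Q$ is positive definite by connectedness, so $f(o)=q(\mathsf H^{-1})_{o,o}>0$. The Cauchy–Schwarz inequality gives $|x(o)|^2\le\frac{f(o)}q\langle x,\mathsf Hx\rangle$ for all $x$. Hence $f$ is a ground state for $\mathsf P=(q/f(o)-q)\mathbf 1_o\mathbf 1_o^*$, and $\mathrm{tr}\,\mathsf P=\langle f,\mathsf L_\theta f\rangle/f(o)^2\ge0$.

Estimator (E3) is the node-dependent smoothing of [9], with $o$ as the only admissible root. In the language of that paper, $f(i)$ is the expected value propagated from $o$ to $i$ along a random MTSF, counted as $0$ when $i$ lies in a unicycle. Our proofs do not use this interpretation.

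## 2. A Sharp Approximation Ratio

### 2.1. Upper Bound

**Theorem 2.1.** *Suppose that $\alpha(\theta)\le\alpha<2\pi/3$, and let $f$ be a ground state for $\mathsf P$. Then $f$ has no zero entry, it is unique up to a scalar, and*

$$\Big(1-\frac{\alpha^2}{\pi^2}\Big)\,\mathcal I(\arg f)+\frac{\alpha^2}{\pi^2}\,\mathrm{tr}\,\mathsf P\ \le\ \mathcal I_* . \tag{2}$$

The minimum $\mathcal I_*$ always lies between $\mathrm{tr}\,\mathsf P$ and $\mathcal I(\arg f)$. Under weak inconsistency, Eq. (2) places it in the top quarter of this interval. For (E1), it reads

$$\tfrac34\,\mathcal I(\arg f)+\tfrac14\,n\lambda_1\le\mathcal I_*.$$

Dropping the nonnegative trace gives a multiplicative bound.

**Corollary 2.2.** *If $\alpha(\theta)\le\alpha<2\pi/3$, each of* (E1), (E2) *and* (E3) *satisfies*

$$\mathcal I(\arg f)\le\frac{\pi^2}{\pi^2-\alpha^2}\,\mathcal I_* .$$

The argument of [1] uses the spectral gap to show that $|f|$ is nearly constant. We have no such control, and instead split the current carried by $f$ into simple cycles. On each cycle, the excess cost of rounding is charged to the variation of $1/|f|$, with a factor $\alpha^2/\pi^2$. The equation satisfied by $f$ then identifies the total charge with this factor times $\mathcal I(\arg f)-\mathrm{tr}\,\mathsf P$. See Sections A and B of the Supplementary Material.

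### 2.2. A Matching Example

**Theorem 2.3.** *For every $\alpha\in(0,2\pi/3)$ and $\varepsilon>0$, there are an unweighted planar graph of maximum degree four, a node $o$, and a connection with $0<\alpha(\theta)\le\alpha$, on which each of* (E1), (E2) *and* (E3) *satisfies*

$$\mathcal I(\arg f)\ge\Big(\frac{\pi^2}{\pi^2-\alpha^2}-\varepsilon\Big)\mathcal I_* .$$

The graph is a long cycle, with a long path attached at $o$ and a slightly inconsistent triangle attached at each remaining node. An optimal assignment spreads the inconsistency of the long cycle evenly, at negligible cost, and essentially pays only for the triangles.

The triangles are tuned so that $|f|$ follows the profile $\sqrt{1+x^2}$ along the cycle. The estimators then place most of the cycle's inconsistency where $|f|$ is small. This is cheap in the relaxation and expensive after rounding. Section C gives the construction.

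**Remark 2.4.** Since $f$ has no zero entry, the cost of rounding is continuous at $f$. Both bounds therefore hold in the limit for any numerical scheme converging to $f$.

**Remark 2.5.** The hypothesis $\alpha<2\pi/3$ is needed only to choose real representatives of the offsets (Lemma A.1). Suppose that the offsets are given as real numbers whose sums along all simple cycles lie in $[-\alpha,\alpha]$. Then the proofs of Theorems 2.1 and 2.3 apply for every $\alpha<\pi$.

## 3. Three Examples with Unbounded Ratio

### 3.1. At the Threshold $2\pi/3$

As $\alpha$ increases to $2\pi/3$, the sharp ratio tends to $9/5$. At the threshold it is infinite.

**Proposition 3.1.** *For every $N\ge2$, there is an unweighted graph with $n=3N$ nodes and a connection with $\alpha(\theta)=2\pi/3$ such that $\lambda_1$ is simple and its eigenvector satisfies*

$$\mathcal I(\arg f)\ge\frac n5\,\mathcal I_*.$$

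*The vector $f$ has one zero entry, and the bound holds whichever phase is assigned to it.*

### 3.2. The Adjacency Matrix

The method of [13] uses the top eigenvector of $\mathsf A_\theta$. In [9], the Laplacian is preferred on some graphs because its power iteration converges faster. The limits of the two iterations also differ in quality.

**Proposition 3.2.** *For every $\alpha\in(0,2\pi/3)$ and odd $N\ge3$, there is an unweighted graph with $N+9$ nodes and a connection with $\alpha(\theta)=\alpha$ such that the top eigenvector $f$ of $\mathsf A_\theta$ satisfies*

$$\mathcal I(\arg f)\ge\frac N{10}\,\mathcal I_* .$$

### 3.3. Rotations in Three Dimensions

Let the edges now carry rotations $\psi_{i,j}=\psi_{j,i}^{\top}\in SO(3)$. The cost of an assignment $(O_i)$ is

$$\sum_{\{i,j\}\in\mathcal E} w_{i,j}\|O_j-\psi_{i,j}O_i\|_F^2 .$$

The connection Laplacian acts on $(\mathbf R^3)^{\mathcal V}$, with quadratic form $\sum w_{i,j}\|y(j)-\psi_{i,j}y(i)\|^2$. The spectral estimator takes three orthonormal bottom eigenvectors, and uses their values at node $i$ as the columns of a matrix $Y_i$. It outputs a matrix $O_i$ nearest to $Y_i$ in Frobenius norm, in $O(3)$ or in $SO(3)$.

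**Proposition 3.3.** *For every $\tau\in(0,\pi)$, there is a weighted graph on 15 nodes with an $SO(3)$-connection such that:*

- *the holonomy of every simple cycle is a rotation of angle $\tau$;*
- *the minimum cost is positive and at most $8\tau^2/3$;*
- *every output of the spectral estimator has cost at least $6$.*

As $\tau\to0$, the worst-case ratio for planar rotations is $1+O(\tau^2)$. In three dimensions it is at least $9/(4\tau^2)$.

## 4. Conclusion and Perspectives

Below $2\pi/3$, the inconsistency alone determines the worst-case ratio of the spectral relaxation. The condition that makes MTSF sampling exact thus also limits the loss from relaxing to a factor $4/3$.

Three questions remain.

1. How many forests are needed to approach this ratio? The entries of $f$ may be very small, so an $\ell_2$ error bound does not directly control their phases.
2. Is there a version of Eq. (2) that tolerates a few strongly inconsistent cycles?
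3. Does another rounding of the bottom eigenvectors restore a constant ratio for $SO(3)$?

## References

[1] A. S. Bandeira, A. Singer and D. A. Spielman, *A Cheeger inequality for the graph connection Laplacian*, SIAM J. Matrix Anal. Appl. 34 (2013).

[2] N. Boumal, *A Riemannian low-rank method for optimization over semidefinite matrices with block-diagonal constraints*, arXiv:1506.00575.

[3] A. Eriksson, C. Olsson, F. Kahl and T.-J. Chin, *Rotation averaging and strong duality*, CVPR 2018.

[4] M. Fanuel and R. Bardenet, *Sparsification of the regularized magnetic Laplacian with multi-type spanning forests*, arXiv:2208.14797.

[5] M. Fanuel and R. Bardenet, *Cycling in the forest with Wilson's algorithm*, arXiv:2404.14803.

[6] F. Filbir, F. Krahmer and O. Melnyk, *On recovery guarantees for angular synchronization*, J. Fourier Anal. Appl. 27 (2021).

[7] F. M. Guadagnuolo, A. Borgi, D. Thanou and P. Liò, *A Bochner Weitzenböck decomposition for cellular sheaf Laplacians, curvature and neural sheaf diffusion*, arXiv:2610.28455.

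[8] I. Izmestiev, *A general discrete Wirtinger inequality and spectra of discrete Laplacians*, preprint, 2015.

[9] H. Jaquard, P.-O. Amblard, S. Barthelmé and N. Tremblay, *Random multi-type spanning forests for synchronization on sparse graphs*, arXiv:2403.19300.

[10] A. Kassel and R. Kenyon, *Random curves on surfaces induced from the Laplacian determinant*, Ann. Probab. 45 (2017).

[11] A. D. McRae and N. Boumal, *Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs*, arXiv:2307.02941.

[12] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[13] A. Singer, *Angular synchronization by eigenvectors and semidefinite programming*, Appl. Comput. Harmon. Anal. 30 (2011).

[14] S. X. Yu, *Angular embedding: a robust quadratic criterion*, IEEE Trans. Pattern Anal. Mach. Intell. 34 (2012).

[15] T. Zaslavsky, *Biased graphs. I. Bias, balance, and gains*, J. Combin. Theory Ser. B 47 (1989).

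[16] A. Y. Zhang, *Exact minimax optimality of spectral methods in phase synchronization and orthogonal group synchronization*, Ann. Statist. 52 (2024).

[17] S. Zhang and Y. Huang, *Complex quadratic optimization and semidefinite programming*, SIAM J. Optim. 16 (2006).

# Supplementary Material

## A. Unwrapping the Phases

In Sections A and B we assume $\alpha(\theta)\le\alpha<2\pi/3$. All cycles are simple.

**Lemma A.1.** *One can add multiples of $2\pi$ to the offsets, preserving antisymmetry, so that $\sum_{e\in C}\theta_e=\theta_C$ in $\mathbf R$ for every oriented cycle $C$.*

*Proof.* Fix a spanning tree $T$. Adjust each non-tree edge so that the identity holds on its fundamental cycle. We proceed by induction on the number of non-tree edges of $C$.

Suppose there are at least two. Deleting them cuts $C$ into at least two pieces, which may be single nodes. Let $p$ be a shortest path in $T$ joining two different pieces. By minimality its interior avoids $C$. It is not an edge of $C$, because a tree edge of $C$ stays within one piece.

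The ends of $p$ split $C$ into two arcs, each containing a non-tree edge. Closing these arcs with $p$ gives oriented cycles $C_1$ and $C_2$. They have fewer non-tree edges than $C$ and traverse $p$ in opposite directions. By induction,

$$\sum_{e\in C}\theta_e-\theta_C=\theta_{C_1}+\theta_{C_2}-\theta_C .$$

The left side is a multiple of $2\pi$, and the right side has absolute value at most $3\alpha<2\pi$. Both are therefore zero. ∎

We use these representatives in Sections A and B. For $s\in\mathbf R^{\mathcal V}$, define the real *residuals*

$$\delta_{i,j}(s)=\theta_{i,j}-(s_j-s_i).$$

They are antisymmetric, and for every $s$ and every oriented cycle $C$,

$$\sum_{e\in C}\delta_e(s)=\theta_C\in[-\alpha,\alpha]. \tag{3}$$

**Lemma A.2.** *Let $s\in\mathbf R^{\mathcal V}$ and $Z\subseteq\mathcal V$. There is $s'\in\mathbf R^{\mathcal V}$ such that:*

- *$|\delta_e(s')|\le\alpha/2$ on every edge with an endpoint in $Z$;*
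- *$|\delta_e(s')|\le\alpha$ and $\cos\delta_e(s')\ge\cos\delta_e(s)$ on all remaining edges.*

*Proof.* Set $\ell_e=\alpha/2$ on the edges meeting $Z$, and $\ell_e=\min\{\alpha,\mathrm{dist}(\delta_e(s),2\pi\mathbf Z)\}$ on the others. It suffices to find $s'$ with $|\delta_e(s')|\le\ell_e$ for all $e$.

Every cycle satisfies $\sum_{e\in C}\ell_e\ge|\theta_C|$. Indeed, if $C$ meets $Z$ or has an edge with $\ell_e=\alpha$, the sum is at least $\alpha$. Otherwise the claim follows from Eq. (3) and the triangle inequality in $\mathbf R/2\pi\mathbf Z$.

Give each oriented edge $(i,j)$ the length $\theta_{i,j}+\ell_{\{i,j\}}$. By the above, every cycle has nonnegative length, and so does every back-and-forth traversal of an edge. The shortest-path distances $s'_i$ from a fixed node are therefore well defined. They satisfy $s'_j-s'_i\le\theta_{i,j}+\ell_{\{i,j\}}$ for both orientations of every edge, which is the required bound. ∎

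For a vector $f=\rho e^{\iota s}$ with $\rho\ge0$, we will use the identities

$$\langle f,(\mathsf L_\theta-\mathsf P)f\rangle=\sum_i(d_i-\mathsf P_{i,i})\rho_i^2-2\sum_{\{i,j\}\in\mathcal E}w_{i,j}\rho_i\rho_j\cos\delta_{i,j}(s), \tag{4}$$

$$e^{-\iota s_i}\big((\mathsf L_\theta-\mathsf P)f\big)(i)=(d_i-\mathsf P_{i,i})\rho_i-\sum_jw_{i,j}\rho_je^{-\iota\delta_{i,j}(s)} . \tag{5}$$

**Lemma A.3.** *A ground state $f$ for $\mathsf P$ has no zero entry and is unique up to a scalar. It can be written $f=\rho e^{\iota s}$ with $\rho>0$ and $|\delta_e(s)|\le\alpha$ on all edges.*

*Proof.* Write $f=\rho e^{\iota s}$, choosing $s$ arbitrarily on the zero set $Z$ of $f$. Take $s'$ from Lemma A.2 and put $f'=\rho e^{\iota s'}$. By Eq. (4), $\langle f',(\mathsf L_\theta-\mathsf P)f'\rangle\le0$. The matrix is positive semidefinite, so $f'$ lies in its kernel.

If $Z$ is not empty, some $i\in Z$ has a neighbor outside $Z$. All residuals of $s'$ at $i$ have absolute value at most $\alpha/2<\pi/2$. The right side of Eq. (5) for $f'$ then has negative real part, a contradiction.

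Thus no nonzero vector of the kernel has a zero entry, which forces the kernel to be one-dimensional. In particular $f'$ is a multiple of $f$. Adding a constant to $s'$ gives the required representation. ∎

## B. Proof of Theorem 2.1

We need one inequality for cycles and one for edges.

**Lemma B.1.** *Let $\gamma_1,\dots,\gamma_l>0$ have sum $\Gamma<\pi$, and let $\beta_1,\dots,\beta_l\in\mathbf R$ have the same sum. For positive $v_0,\dots,v_l$ with $v_l=v_0$,*

$$\sum_{t=1}^l\frac{(v_{t-1}^2+v_t^2)\cos\gamma_t-2v_{t-1}v_t\cos\beta_t}{\sin\gamma_t}\ge0 .$$

*Proof.* For $z,z'\in\mathbf C$, set

$$S_\gamma(z,z')=\frac{(|z|^2+|z'|^2)\cos\gamma-2\,\mathrm{Re}(\bar zz')}{\sin\gamma}.$$

Let $\gamma,\gamma'>0$ with $\gamma+\gamma'<\pi$. In $S_\gamma(z,y)+S_{\gamma'}(y,z')$, the coefficient of $|y|^2$ is

$$c=\cot\gamma+\cot\gamma'=\frac{\sin(\gamma+\gamma')}{\sin\gamma\sin\gamma'}>0.$$

Minimizing over $y$ gives

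$$S_\gamma(z,y)+S_{\gamma'}(y,z')\ \ge\ |z|^2\cot\gamma+|z'|^2\cot\gamma'-\frac1c\Big|\frac z{\sin\gamma}+\frac{z'}{\sin\gamma'}\Big|^2=S_{\gamma+\gamma'}(z,z').$$

Put $z_t=v_te^{\iota(\beta_1+\dots+\beta_t)}$. The sum in the statement is $\sum_tS_{\gamma_t}(z_{t-1},z_t)$. Applying the last inequality repeatedly bounds it below by $S_\Gamma(v_0,v_0e^{\iota\Gamma})=0$. ∎

**Lemma B.2.** *Let $0<k<1$, $0<\delta<k\pi$, $|\eta|<k\pi$ and $a,b>0$. Then*

$$\frac{k^2(a-b)^2\cos\delta+2ab(\cos\delta-\cos\eta)}{\sin\delta}\ \ge\ k\,\frac{(a^2+b^2)\cos(\delta/k)-2ab\cos(\eta/k)}{\sin(\delta/k)} .$$

*Proof.* Write $a^2+b^2=(a-b)^2+2ab$ on the right, and compare the coefficients of $(a-b)^2$ and of $2ab$.

For the first, we need $k^2\cot\delta\ge k\cot(\delta/k)$. This holds because $x\cot x$ decreases on $(0,\pi)$.

For the second, let $r(t)=\sin(t/k)/\sin t$. Its logarithmic derivative is $\big((t/k)\cot(t/k)-t\cot t\big)/t$, so $r$ decreases on $(0,k\pi)$. The difference of the two coefficients is

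$$\frac{\cos\delta-\cos\eta}{\sin\delta}-k\,\frac{\cos(\delta/k)-\cos(\eta/k)}{\sin(\delta/k)}=\int_\delta^{|\eta|}\frac{\sin t}{\sin(\delta/k)}\big(r(\delta)-r(t)\big)\,dt .$$

The integrand has the sign of $t-\delta$. The integral is therefore nonnegative, whether $|\eta|\ge\delta$ or $|\eta|<\delta$. ∎

We now prove Eq. (2). Write $f=\rho e^{\iota s}$ as in Lemma A.3, and put $\delta_e=\delta_e(s)$ and $v_i=1/\rho_i$. Lemma A.2, applied with $Z=\emptyset$ to a minimizer of $\mathcal I$, gives a minimizer whose residuals $\eta_e$ satisfy $|\eta_e|\le\alpha$.

**The amplitude equation.** The left side of Eq. (5) is zero. Take the real part, divide by $\rho_i$, and sum over $i$:

$$2\sum_ew_e-\mathrm{tr}\,\mathsf P=\sum_{e=\{i,j\}}w_e\Big(\frac{v_i}{v_j}+\frac{v_j}{v_i}\Big)\cos\delta_e .$$

Subtracting $2\sum_ew_e\cos\delta_e$ from both sides yields

$$\mathcal I(s)-\mathrm{tr}\,\mathsf P=\sum_{e=\{i,j\}}w_e\,\frac{(v_i-v_j)^2}{v_iv_j}\cos\delta_e .$$

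Fix $k\in(\alpha/\pi,1)$. Since $\mathcal I_*-\mathcal I(s)=2\sum_ew_e(\cos\delta_e-\cos\eta_e)$, we obtain

$$\mathcal I_*-(1-k^2)\,\mathcal I(s)-k^2\,\mathrm{tr}\,\mathsf P=\sum_{e=\{i,j\}}\frac{w_e}{v_iv_j}\,F_e, \tag{6}$$

where

$$F_e=k^2(v_i-v_j)^2\cos\delta_e+2v_iv_j(\cos\delta_e-\cos\eta_e).$$

We show that the right side of Eq. (6) is nonnegative. Edges with $\delta_e=0$ have $F_e\ge0$, so we may discard them.

**The current.** Orient each remaining edge $e=(i,j)$ so that $\delta_e>0$, and use the same orientation for $\eta_e$. Since $\delta_e\le\alpha<\pi$,

$$J_e=w_e\rho_i\rho_j\sin\delta_e>0 .$$

The imaginary part of Eq. (5), multiplied by $\rho_i$, says that inflow equals outflow at $i$. Hence $J$ is a positive circulation. It decomposes as $J=\sum_Cc_C\mathbf 1_C$, with $c_C>0$ and each $C$ a directed simple cycle. Therefore

$$\sum_{e:\ \delta_e\neq0}\frac{w_e}{v_iv_j}F_e=\sum_{e:\ \delta_e\ne0}J_e\frac{F_e}{\sin\delta_e}=\sum_Cc_C\sum_{e\in C}\frac{F_e}{\sin\delta_e}.$$

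**One cycle at a time.** For each of these cycles, Lemma B.2 gives

$$\sum_{e\in C}\frac{F_e}{\sin\delta_e}\ \ge\ k\sum_{e=(i,j)\in C}\frac{(v_i^2+v_j^2)\cos(\delta_e/k)-2v_iv_j\cos(\eta_e/k)}{\sin(\delta_e/k)} .$$

By Eq. (3), the positive numbers $\delta_e/k$ and the real numbers $\eta_e/k$ both sum to $\theta_C/k<\pi$ along $C$. Lemma B.1 shows that the right side is nonnegative.

The left side of Eq. (6) is thus nonnegative. Letting $k$ decrease to $\alpha/\pi$ proves Eq. (2). ∎

## C. Proof of Theorem 2.3

Set $k=\alpha/\pi$ and let $N$ be large. All $o(1)$ terms refer to $N\to\infty$ and are uniform in the index $j$.

**The long cycle.** For $-N^2\le j\le N^2$, put $x_j=j/N$ and $\rho_j=\sqrt{1+x_j^2}$. For $j<N^2$, put $\gamma_j=\arctan x_{j+1}-\arctan x_j$. Then $0<\gamma_j\le1/N$, and

$$\sin\gamma_j=\frac1{N\rho_j\rho_{j+1}},\qquad\cos\gamma_j=\frac{1+x_jx_{j+1}}{\rho_j\rho_{j+1}} . \tag{7}$$

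Take the path on the nodes $-N^2,\dots,N^2$ and identify its two ends into a node $o$. The two ends have the same value of $\rho$. Give the edge $(j,j+1)$ the offset $\delta_j\in(0,\pi/2)$ defined by

$$\sin\delta_j=k\sin\gamma_j .$$

Concavity of the sine gives $\delta_j\le k\gamma_j$. The offsets along the cycle therefore sum to less than $k\pi=\alpha$.

At a node $j\neq o$, Eq. (7) gives $\rho_{j+1}\sin\delta_j=\rho_{j-1}\sin\delta_{j-1}$ and $\rho_{j+1}\cos\gamma_j+\rho_{j-1}\cos\gamma_{j-1}=2\rho_j$. It follows that

$$2\rho_j-e^{-\iota\delta_j}\rho_{j+1}-e^{\iota\delta_{j-1}}\rho_{j-1}=-p_j\rho_j, \tag{8}$$

where

$$p_j=\frac{\rho_{j+1}}{\rho_j}(\cos\delta_j-\cos\gamma_j)+\frac{\rho_{j-1}}{\rho_j}(\cos\delta_{j-1}-\cos\gamma_{j-1})>0 .$$

We have $\rho_{j\pm1}/\rho_j=1+o(1)$ and $\delta_j=(k+o(1))\gamma_j$. Hence

$$p_j=(1-k^2+o(1))\,\frac{\gamma_{j-1}^2+\gamma_j^2}2.$$

Let $\sigma=\sum_j\gamma_j^2$. The $2N$ angles $\gamma_j$ with $-N\le j<N$ sum to $\pi/2$, so $\sigma\ge\pi^2/(8N)$ by Cauchy–Schwarz. In particular $N^{-2}=o(\sigma)$, and the two end edges contribute $o(\sigma)$. Consequently,

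$$\sum_j(2-2\cos\delta_j)=(k^2+o(1))\,\sigma,\qquad\sum_{j\ne o}p_j=(1-k^2+o(1))\,\sigma . \tag{9}$$

**The triangles.** At each cycle node $j\ne o$, attach a triangle with two new nodes $a_j$ and $b_j$. Its offsets are $0$ on $(j,a_j)$ and $(a_j,b_j)$, and $\tau_j$ on $(b_j,j)$, where $\tau_j\in(0,\pi)$ solves

$$2-2\cos\tau_j=3p_j .$$

Since $\tau_j=o(1)$, we have $\tau_j\le\alpha$ for large $N$. Call the resulting graph $\mathcal K$. Its only cycles are the long cycle and the triangles, so $0<\alpha(\theta)\le\alpha$.

With $\zeta_j=e^{-\iota\tau_j}$, define a vector $h$ on $\mathcal K$ by

$$h(j)=\rho_j,\qquad h(a_j)=\rho_j\frac{2+\zeta_j}3,\qquad h(b_j)=\rho_j\frac{1+2\zeta_j}3 .$$

It has no zero entry, and $\mathsf L_\theta h$ vanishes at $a_j$ and $b_j$. At $j$, the two triangle edges contribute

$$2\rho_j-h(a_j)-\bar\zeta_jh(b_j)=\rho_j\,\frac{2-2\cos\tau_j}3=p_j\rho_j ,$$

which cancels Eq. (8). Thus $\mathsf L_\theta h=0$ at every node of $\mathcal K$ other than $o$.

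**The two costs.** For unit complex values $z,a,b$ at $j,a_j,b_j$, the triangle costs

$$|a-z|^2+|b-a|^2+|\zeta_jz-b|^2\ge\frac{|1-\zeta_j|^2}3=p_j .$$

The phases of $h$ are zero on the long cycle. Eq. (9) therefore gives

$$\mathcal I(\arg h)\ge(1+o(1))\,\sigma.$$

On the other hand, the cycles of $\mathcal K$ lie in different blocks, so the inconsistency of each can be spread evenly over its own edges. Using $2-2\cos x\le x^2$,

$$\mathcal I_*\le\frac{\alpha^2}{2N^2}+\sum_{j\neq o}\frac{\tau_j^2}3=(1-k^2+o(1))\,\sigma .$$

We may thus fix $N$ so that $\mathcal I(\arg h)>\big(\frac1{1-k^2}-\varepsilon\big)\mathcal I_*$.

**The pendant path.** Attach at $o$ a path with $M$ new nodes and zero offsets. This changes neither $\alpha(\theta)$ nor $\mathcal I_*$. The graph is planar and has maximum degree four.

The indicator of the new nodes has energy $1$, so $\lambda_1\le1/M$ and $\tilde\lambda_1\le1/M$. For each of the three estimators, we then have $0\le\mathsf P_{i,i}\le4/M$ at all nodes $i\neq o$.

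Let $U$ be the set of nodes of $\mathcal K$ other than $o$. The principal submatrix $\mathsf B=(\mathsf L_\theta)_{U,U}$ does not depend on $M$. It is positive definite, because a vector of zero energy that vanishes at $o$ vanishes everywhere.

By Lemma A.3 we may scale $f$ so that $f(o)=h(o)$. The only neighbor of $U$ outside $U$ is $o$, so the equations for $f$ and $h$ give

$$(\mathsf B-\mathsf P_{U,U})f_U=\mathsf B\,h_U .$$

Hence $f\to h$ on $\mathcal K$ as $M\to\infty$. Since $h$ has no zero entry, the cost of $\arg f$ on the edges of $\mathcal K$ converges to $\mathcal I(\arg h)$. Any sufficiently large $M$ proves the theorem. ∎

## D. Proof of Proposition 3.1

Join two nodes $u$ and $v$ by three internally disjoint paths of $N$ edges, indexed by $r\in\{0,1,2\}$, and attach one leaf to $u$. This graph has $3N$ nodes. The last edge of path $r$, oriented towards $v$, has offset $2\pi r/3$. All other offsets are zero.

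Every cycle has $|\theta_C|=2\pi/3$. Setting $s_u=s_v=0$ and spreading the errors evenly on paths $1$ and $2$ gives

$$\mathcal I_*\le\frac{8\pi^2}{9N}.$$

Let $\omega=e^{2\pi\iota/3}$. Write the value of a vector $f$ at the $t$-th interior node of path $r$ as $\sum_{p=0}^2\omega^{-pr}g_p(t)$. The three path edges at $u$ have total energy

$$3\big(|f(u)-g_0(1)|^2+|g_1(1)|^2+|g_2(1)|^2\big).$$

The three edges at $v$ have total energy

$$3\big(|g_0(N-1)|^2+|f(v)-g_1(N-1)|^2+|g_2(N-1)|^2\big).$$

The remaining energy and the squared norm also split over $p$. So $\mathsf L_\theta$ decomposes into three blocks:

1. the variables $g_0$, $f(u)$ and the value at the leaf;
2. the variables $g_1$ and $f(v)$;
3. the variables $g_2$.

The third block is the second with the constraint $f(v)=0$, so its smallest eigenvalue is no smaller. After reversing the order of $t$, the second block is the first with the leaf and its edge removed.

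The second block is positive definite, and by Perron–Frobenius its bottom eigenvector is positive. Transfer this vector to the first block, and give the leaf the same value as $u$. The energy is unchanged and the norm increases. The first block therefore has a strictly smaller bottom eigenvalue than the other two.

By Perron–Frobenius again, $\lambda_1$ is simple, and its eigenvector can be taken positive at all nodes except $v$, where it is zero. For any phase $s_v$,

$$\mathcal I(\arg f)=\sum_{r=0}^2|e^{\iota s_v}-\omega^r|^2=6 .$$

The ratio is at least $27N/(4\pi^2)=9n/(4\pi^2)>n/5$. ∎

## E. Proof of Proposition 3.2

Write $N=2M+1$. Take a cycle on the nodes $0,\dots,N-1$ and attach nine leaves to node $0$. Set $\theta_{N-1,0}=-\alpha$ and all other offsets to zero. Then $\alpha(\theta)=\alpha$ and $\mathcal I_*\le\alpha^2/N$.

The star formed by node $0$ and its leaves has eigenvalue $3$. By interlacing, the top eigenvalue of $\mathsf A_\theta$ is $2\cosh t\ge3$ for some $t>0$, and so $e^t>2$.

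Set $f(N)=e^{\iota\alpha}f(0)$. The eigenvalue equation reads $f(j-1)+f(j+1)=2\cosh(t)f(j)$ for $1\le j<N$, which gives

$$f(j)=f(0)\,\frac{\sinh((N-j)t)+e^{\iota\alpha}\sinh(jt)}{\sinh(Nt)} .$$

The values at the leaves are also multiples of $f(0)$. Hence $f(0)\ne0$ and the eigenvalue is simple.

Let $r=\sinh(Mt)/\sinh((M+1)t)$, so that $r\le e^{-t}<1/2$. Across the edge $(M,M+1)$, whose offset is zero, the phase changes by

$$\arg\frac{r+e^{\iota\alpha}}{1+re^{\iota\alpha}}=2\arctan\Big(\frac{1-r}{1+r}\tan\frac\alpha2\Big)\in\Big[\frac\alpha3,\alpha\Big].$$

The lower bound uses $(1-r)/(1+r)\ge1/3$ and the concavity of $\arctan$ on $[0,\infty)$. This edge alone costs at least $2-2\cos(\alpha/3)\ge\alpha^2/10$, which proves the claim. ∎

## F. Proof of Proposition 3.3

**The graph.** Fix unit vectors $a,b\in\mathbf R^3$ that are neither parallel nor orthogonal. Take a central triangle containing a node $c$. For each $r\in\{0,1,2\}$, add a branch made of a node $m_r$, an outer triangle containing a node $t_r$, and the edges $\{c,m_r\}$ and $\{m_r,t_r\}$. This gives 15 nodes.

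The three edges $\{m_r,t_r\}$ have a small weight $w>0$, and all other edges have weight $1$. In each triangle, the edge opposite to $c$ or $t_r$ carries a rotation of angle $\tau$. Its axis is $a$ in the central triangle and $b$ in the three outer ones, which are identical. All other edges carry the identity.

The only cycles are the four triangles, and their holonomy is nontrivial, so the minimum cost is positive. A rotation $R$ of angle $\varphi$ satisfies $\|R-\mathsf I\|_F^2\le2\varphi^2$. Spreading each holonomy evenly over its triangle therefore costs at most $8\tau^2/3$ in total.

**The bottom eigenvectors.** The Laplacian preserves the space of *symmetric* vectors, which agree on the three branches. The orthogonal complement consists of the vectors that vanish on the central triangle and sum to zero over the branches. There, the Laplacian acts as two copies of the operator on one branch with the value at $c$ fixed to zero.

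We apply first-order perturbation theory at $w=0$.

- For the branch operator, the kernel at $w=0$ is spanned by the vector equal to $b$ on the triangle and to $0$ at $m_r$. It gives one eigenvalue $(\tfrac13+o(1))w$.
- For symmetric vectors, the kernel at $w=0$ consists of those equal to $xa$ on the central triangle and the nodes $m_r$, and to $x'b$ on the nine outer nodes. Such a vector has energy $3w\|xa-x'b\|^2$ and squared norm $6x^2+9x'^2$.

In an orthonormal basis of the second kernel, the perturbation is $w$ times

$$\begin{pmatrix}1/2&-\langle a,b\rangle/\sqrt6\\-\langle a,b\rangle/\sqrt6&1/3\end{pmatrix}.$$

Since $\langle a,b\rangle\ne0$, one eigenvalue is below $1/3$ and the other is above $1/2$. The lower eigenvector has $x\neq0$. All remaining eigenvalues of the Laplacian stay bounded away from zero.

For small $w$, the three smallest eigenvalues are therefore separated from the fourth. Their eigenspace has an orthonormal basis consisting of a symmetric vector $y$ and two further vectors. On branch $r$ these equal $\cos(2\pi r/3)\,z$ and $\sin(2\pi r/3)\,z$, where $z$ is a suitably scaled bottom eigenvector of the branch operator.

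As $w\to0$, the value $y(m_0)$ tends to a nonzero multiple of $a$, and $z(t_0)$ tends to a nonzero multiple of $b$. If $\lambda$ is the eigenvalue of $z$, the equation at $m_0$ reads

$$(1+w-\lambda)\,z(m_0)=w\,z(t_0).$$

So $y(m_0)$ and $z(m_0)$ are linearly independent for small $w>0$. Fix such a $w$.

**Rounding.** In this basis,

$$Y_{m_r}=\big[\,y(m_0)\ \ z(m_0)\ \ 0\,\big]\,R_r ,$$

where $R_r$ is the rotation about the first coordinate axis with second row $\big(0,\cos\frac{2\pi r}3,\sin\frac{2\pi r}3\big)$. These three matrices have rank two.

Let $Y=\sigma_1u_1v_1^\top+\sigma_2u_2v_2^\top$ be a singular value decomposition of a rank-two matrix. The maximum of $\mathrm{tr}(O^\top Y)$, over either $O(3)$ or $SO(3)$, is $\sigma_1+\sigma_2$. Every nearest matrix $O$ thus satisfies $O^\top u_1=v_1$ and $O^\top u_2=v_2$.

The row space of $Y_{m_0}$ contains the second coordinate vector $e_2$. Hence there is a unit vector $u$ in its column space such that $O_{m_r}^\top u=R_r^\top e_2$ for all $r$. These three unit vectors sum to zero. A change of orthonormal eigenbasis multiplies them by a common orthogonal matrix, so their sum is zero in every basis.

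Whatever $O_c$ is, the three edges $\{c,m_r\}$ then cost

$$\sum_{r=0}^2\|O_{m_r}-O_c\|_F^2\ \ge\ \sum_{r=0}^2\|O_{m_r}^\top u-O_c^\top u\|^2=6 .$$

This completes the proof. ∎
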